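# Overlap sets how many coalitions imitators need to recognise marginal gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Overlapping coalitions can lead players who merely imitate to respond to the marginal returns of a public good. Existing theory obtains this effect by averaging payoffs over all possible coalitions of a given size. We determine how many coalitions it requires. We consider $M$ players with fixed memberships, each in at most $d$ coalitions. They start from a random mixture of cooperation and defection, and imitate across the population with a fixed intensity of selection and a fixed positive error rate. As $M$ grows, the critical number of coalitions is $M^{1/(2d+1)}$, up to powers of $\log M$. Below it, cooperation collapses for every structure and every return function, even when cooperating is a dominant strategy. Above it, one explicit structure, with coalitions of nearly equal size, moves the population in the direction that informed players would choose. It does so whenever each member's benefit is the coalition size times a smooth, nonnegative, increasing function of the share of cooperators. Disjoint or nested coalitions must therefore number about $M^{1/3}$. A second, cross-cutting membership lowers this to about $M^{1/5}$, and unrestricted overlap lowers it to a power of $\log M$.

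## 1. Introduction

Polycentric governance distributes a collective-action problem over many forums with overlapping membership [1,2]. Vasconcelos, Hannam, Levin and Pacheco [3] identified an informational reason why this can work. In a single coalition, a defector always earns more than a cooperator, so imitators abandon cooperation even when contributing pays for itself. With many coalitions, comparing payoffs reveals the marginal gain from contributing.

Their calculation averages payoffs over all $\binom MN$ coalitions of size $N$. Actual institutions consist of a limited number of standing bodies, each costly to run. The authors left open the balance between redundancy and efficiency, and suggested that decentralising without overlap may fail. How many coalitions does the mechanism need, and what does overlap contribute?

Related results do not settle this. Comparison within one group is known to reward relative payoff [4,5], and has recently been shown to cap cooperation under a broad class of imitation rules [6]. Comparison across groups can restore Nash behaviour [7]. Analytical results for distinct interaction and imitation networks [8], overlapping sets [9] and hypergraphs [10,11] mostly concern weak selection. In large coalitions, however, chance differences in benefits far exceed the cost of one contribution. Imitation then cannot be linearised in payoffs, and it can itself create correlations between strategy and membership.

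Here we analyse the full stochastic process on a fixed structure, with error-prone imitation and a randomly mixed initial population. *We show that, with at most $d$ memberships per player, about $M^{1/(2d+1)}$ coalitions are necessary to avoid the collapse of cooperation, and that about as many, suitably arranged, suffice for imitators to follow the marginal gains of smooth increasing returns.* We first describe the model and the informed benchmark, then state both halves of this law and discuss their scope. Proofs are in Methods and the Supplementary Material.

## 2. Model

We consider $M$ members and $m$ coalitions. Coalition $\gamma$ has $N_\gamma$ members, of whom $k_\gamma$ cooperate. The nonempty set $S_i$ of coalitions containing member $i$ is her *portfolio*. Let $T$ be the number of distinct portfolios in the population.

As in [3], a member uses one strategy in all her coalitions, cooperating ($s_i=1$) or defecting ($s_i=0$), and her payoff is an average over them:

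$$\pi_i=e_i-cs_i,\qquad e_i=\frac1{|S_i|}\sum_{\gamma\in S_i}B_\gamma(k_\gamma).$$

Here $c>0$ is the cost of contributing, and $B_\gamma$ is the benefit to each member of $\gamma$. Fees and spillovers common to everyone cancel in comparisons and are omitted.

At rate one, each member $i$ picks a member $j$ uniformly from the population. She adopts $j$'s strategy with probability $p(\pi_j-\pi_i)$, where

$$p(z)=\eta+\frac{1-2\eta}{1+e^{-\beta z}}.$$

The intensity of selection $\beta>0$ and the error rate $0<\eta<1/2$ are arbitrary but fixed. This differs from [3] in two main ways: membership is fixed, and noise enters through imitation errors instead of mutation.

We write $k$ for the number of cooperators and $x=k/M$ for their share. Initially, members cooperate independently with a fixed probability $x_0\in(0,1)$. Throughout, $L=\log M$, and limits refer to $M\to\infty$.

## 3. Informed players

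We say that returns are *smooth* if

$$B_\gamma(k_\gamma)=N_\gamma\, b(k_\gamma/N_\gamma),$$

where $b\in C^1[0,1]$ is fixed, $b(0)\ge0$, and $b'>0$ on $(0,1)$. This scaling keeps the marginal return comparable with the cost as coalitions grow. It allows linear, convex, concave and sigmoidal shapes.

Suppose that coalitions are large and each has a share of cooperators near $x$. A player who knows the game then computes a gain from switching [12] to cooperation of $b'(x)-c+o(1)$. Informed players thus raise $x$ where $b'>c$ and lower it where $b'<c$. If $b(x)=ax$ with $a>c$, cooperation is strictly dominant in every structure.

## 4. Uninformed players and the number of coalitions

A heuristic locates the critical number. When a cooperator and a defector have the same portfolio, the defector earns $c$ more. Pairs with the same portfolio form a fraction at least $1/T$ of all pairs. When portfolios are disjoint, the comparison reflects the true gain $b'-c$. But benefits then differ by about $\sqrt N$ by chance, so this gain decides only a fraction of about $1/\sqrt N\approx\sqrt{m/M}$ of the comparisons. For fixed $d$ and $T\approx m^d$, the two effects balance when $m^{2d+1}\approx M$.

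This reasoning presumes that cooperators stay randomly placed. The theorems below make no such assumption.

### 4.1. Too few coalitions

**Theorem 1.** *Take any coalition structure and any real functions $B_\gamma$. Put $\varrho=(mT^2L^2/M)^{1/4}$ and $t_1=T/\varrho$. Then*

$$\mathbb E\max_{t\le t_1}\,(x(t)-x_0)_+=O(\varrho),\qquad \mathbb E\,x(t_1)=O(\varrho),$$

*with constants depending only on $c,\beta,\eta$ and $x_0$.*

When $\varrho\to0$, we say that cooperation *collapses*. With probability tending to one, it falls to a vanishing share without first rising appreciably. Raising the stakes does not help, because the constants do not depend on the benefits.

### 4.2. Enough coalitions

The following structure consists of $d$ cross-cutting partitions of the population. For $1\le d\le L/(100\log L)$, set $K=\lceil L^5\rceil$. Let $q$ be the least multiple of $K$ with

$$q\ge L^{10}M^{1/(2d+1)}.$$

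Members occupy points of the grid $\mathbb Z_q^d$. A coalition consists of all members with a given value of a given coordinate, so $m=dq$.

We grade the sizes slightly. Divide the values of the first coordinate into $K$ equal classes, called *strata* and numbered $\sigma=1,\dots,K$. Let $h=\lfloor M/(KLq^d)\rfloor$. Place $n_0+h\sigma$ members at each point of stratum $\sigma$, where $n_0$ is the largest integer for which the total is at most $M$. Fewer than $q^d$ members remain. Place them one per point, filling the diagonals $\{y+(z,\dots,z):z\in\mathbb Z_q\}$ in turn.

All coalitions then have size $(1+O(1/L))N$, where $N=M/q$. The structure does not depend on the game or on the imitation parameters. Put $t_*=KL^2\sqrt{dN}$, which is at most $\sqrt M$ for large $M$.

**Theorem 2.** *On this structure, let returns be smooth, and fix $I=[x_-,x_+]\subset(0,1)$ with $x_-<x_0<x_+$. The following hold with probability tending to one, uniformly in $d$.*

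*(a) If $b'>c$ on $I$, then $x(t)$ leaves $I$ by time $t_*$, and first does so at the upper end. If $b'<c$ on $I$, the same holds with the lower end.*

*(b) Suppose that $b'>c$ on $[x_-,x_1]$ and $b'<c$ on $[x_2,x_+]$, where $x_-<x_1<x_2<x_+$. Then $x(t)$ stays in $I$ until $t_*$ and spends all but a vanishing fraction of that time in $[x_1,x_2]$.*

Thus imitators move at the same threshold as informed players, $b'=c$, and find the same attracting interior equilibria. Together, the theorems give the announced law.

**Corollary.** *Let $d\ge1$, possibly depending on $M$.*

1. *If every member belongs to at most $d$ coalitions and $m\le M^{1/(2d+1)}/L$, cooperation collapses in every game.*
2. *Some structure with at most $d$ memberships per member and $m\le M^{1/(2d+1)}L^{62}$ satisfies conclusions (a) and (b) for all smooth returns.*
3. *If any two coalitions are disjoint or nested and $m\le M^{1/3}/L$, cooperation collapses in every game, however many levels the hierarchy has.*
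4. *If $m\le(\frac12-\varepsilon)\log_2M$ for a fixed $\varepsilon>0$, cooperation collapses in every structure and every game.*

*Proof.* For 1 and 4, apply Theorem 1 with $T\le m^d$ and $T\le2^m$, respectively. In 3, a portfolio is determined by its smallest coalition, so $T\le m$. For 2, apply Theorem 2 with $\min\{d,d_0\}$ partitions, where $d_0=\lfloor L/(100\log L)\rfloor$, and note that $M^{1/(2d_0+1)}\le L^{51}$ for large $M$. ∎

## 5. Discussion

Overlap helps because it multiplies portfolios without multiplying institutions. Members with the same portfolio can only teach each other to free-ride, so such pairs must be rare. A partition or a hierarchy supplies at most one portfolio per coalition, whereas $d$ cross-cutting partitions supply $q^d$ portfolios from $dq$ coalitions.

This gives a precise form to the suggestion in [3] about decentralisation without overlap. It can work, but it needs polynomially many coalitions where overlap needs only polylogarithmically many. Nesting does not lower the exponent.

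The results have limits. The exponent $1/(2d+1)$ is sharp, but our logarithmic factors are large, so the theorems give no numerical prescription for small populations. Both proofs use $\eta>0$. Theorem 2 also uses the slight grading of sizes, and we do not know whether exactly equal sizes would do. It does not cover discontinuous thresholds, although Theorem 1 does. Finally, we follow a mixed population over the stated time horizons. Invasion by a single cooperator, and entry and exit of members, remain open.

## 6. Methods

Let $\mathcal L$ be the generator of the process, and let $\tau(z)=p(z)-\frac12$. The function $\tau$ is odd and increasing, with $|\tau|\le\frac12-\eta$.

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending on $c,\beta,\eta,x_0$. For Theorem 2 they may also depend on $b$, $I$ and a test function $U$. They never depend on $M$, $d$ or the structure. The letter $\theta$ denotes a positive constant of the same kind.

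### 6.1. Too few coalitions: proof of Theorem 1

We may assume $\varrho\le1$. Put $\epsilon=L\sqrt{m/M}$, so that $t_1\epsilon=\varrho$ and $t_1\ge1$.

**Drift.** Let portfolio $u$ have $n_u=a_uM$ holders, with cooperator share $x_u$ and common benefit $e_u$. Then

$$\mathcal Lx_u=\sum_va_v\big[(1-x_u)x_v\,p(e_v-e_u-c)-x_u(1-x_v)\,p(e_v-e_u+c)\big].$$

Write $p_{uv}=p(e_v-e_u)$, and let $P$ be the stochastic matrix with off-diagonal entries $a_vp_{uv}$. By monotonicity, the term with $v\ne u$ is at most $a_vp_{uv}(x_v-x_u)$. The term with $v=u$ equals $-2\tau(c)a_ux_u(1-x_u)$. Hence $\mathbf x=(x_u)$ satisfies

$$d\mathbf x=(P-\mathrm{Id})\mathbf x\,dt-\mathbf h\,dt+d\mathbf Z,\qquad h_u\ge2\tau(c)a_ux_u(1-x_u),\tag{1}$$

where $\mathbf Z$ is a martingale.

**Weights.** The matrix $P$ is determined by the coalition counts, so it takes at most $(M+1)^m$ values. For a probability vector $w$,

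$$(wP)_v=w_v\Big(1-\sum_ua_up_{vu}\Big)+a_v\sum_uw_up_{uv}.$$

Both sums lie in $[\eta,1-\eta]$. Multiplication by $P$ therefore preserves the bounds

$$\eta a_v\le w_v\le a_v/\eta.\tag{2}$$

Since $P_{uv}\ge\eta a_v$, it also contracts $\ell^1$ distances between probability vectors by a factor $1-\eta$.

Choose $\ell=O(L)$ with $2(1-\eta)^\ell\le M^{-2}$. Let $\mathcal W$ consist of all vectors $aP_1\cdots P_n$ with $0\le n\le\ell$, where each factor is a possible value of $P$. This is a deterministic set with $\log|\mathcal W|\lesssim mL^2$. Every longer product lies within $M^{-2}$ of $\mathcal W$ in $\ell^1$, as we may keep only its last $\ell$ factors.

Fix a path and a time $t\le t_1$. Solve $w'(r)=w(r)-w(r)P(r)$ backwards from $w(t)=a$. The solution is

$$w(r)=e^{-(t-r)}\sum_{n\ge0}\int_{r<r_n<\dots<r_1<t}aP(r_1)\cdots P(r_n)\,dr_1\cdots dr_n.$$

Thus $w(r)$ satisfies (2), and both $w(r)$ and $w(r)P(r)$ lie within $M^{-2}$ of the convex hull of $\mathcal W$. By (1), pathwise,

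$$x(t)=w(r)\cdot\mathbf x(r)-\int_r^tw\cdot\mathbf h+\int_r^tw\cdot d\mathbf Z.\tag{3}$$

**Noise.** The weights depend on the future, so we bound the noise uniformly over $\mathcal W$. For integers $j\ge0$, put

$$\xi_j=2M^{-2}+\max_{w\in\mathcal W}\ \sup_{j\le r\le j+1}\big|w\cdot(\mathbf Z(r)-\mathbf Z(j))\big|.$$

For each $w\in\mathcal W$, the martingale $w\cdot\mathbf Z$ has jumps of size at most $1/(\eta M)$, occurring at rate at most $M$. The exponential martingale inequality and a union bound give $\mathbb E\xi_j\lesssim\epsilon$, since $mL^2\le M$.

Each coordinate of $\mathbf Z$ changes by at most $2$ in unit time. Integrating by parts and using $w'=w-wP$ therefore bounds $|\int w\cdot d\mathbf Z|$ by $4\xi_j$ on any subinterval of $[j,j+1]$. Set

$$\Xi=M^{-2}+\max_{w\in\mathcal W}|w\cdot\mathbf x(0)-x_0|+4\sum_{0\le j\le t_1}\xi_j.$$

The maximum has expectation $O(\epsilon)$ by Hoeffding's inequality [13], so $\mathbb E\Xi\lesssim\varrho$. With $Q=\sum_ua_u^2x_u(1-x_u)$, equations (1)–(3) give, for all $r\le t\le t_1$,

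$$x(t)+2\eta\tau(c)\int_0^tQ\le x_0+\Xi,\qquad x(t)\le x(r)/\eta+\Xi.\tag{4}$$

This proves the first claim, and shows that $\int_0^{t_1}\mathbb EQ\lesssim1$.

**Collapse.** The quantity $M^2Q$ counts the unordered pairs with the same portfolio and different strategies. Each such pair is destroyed at rate at most $2$. Each pair with the same portfolio and the same strategy becomes such a pair at rate at least $2\eta x(1-x)$. Since $\sum_un_u(n_u-1)\ge M^2/T-M\ge M^2/(2T)$,

$$\mathcal LQ\ge-3Q+\frac{\eta\,x(1-x)}{2T}.$$

Integration gives $\int_0^{t_1}\mathbb E[x(1-x)]\lesssim T$. Hence $\mathbb E[x(r)(1-x(r))]\lesssim\varrho$ at some deterministic $r\le t_1$. By the first inequality in (4),

$$x(r)\le\frac{2x(r)(1-x(r))}{1-x_0}+\mathbf 1\{\Xi>(1-x_0)/2\}.$$

So $\mathbb Ex(r)\lesssim\varrho$, and the second inequality in (4) gives $\mathbb Ex(t_1)\lesssim\varrho$. ∎

### 6.2. Enough coalitions: proof of Theorem 2

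We control the correlations created by imitation through entropy production, in the spirit of Guo, Papanicolaou and Varadhan [14]. Comparisons between strata are then removed by weighting members by reproductive value [15]. Take $M$ large, and put

$$V=\frac1{KL\sqrt{dN}},\qquad\text{so that}\quad t_*=L/V.$$

**Sizes.** The definitions give

$$L^{40}\le q\le2L^{10}M^{1/3},\qquad L^{10d+5}\sqrt N\le q^d\le M^{0.61}.\tag{5}$$

Points, coalitions and strata have sizes $M/q^d$, $N$ and $M/K$, up to factors $1+O(1/L)$. Distinct coalitions share at most $2N/q$ members.

Let $\sigma_i$ be the stratum of $i$, and write $i\sim j$ when $\sigma_i=\sigma_j$. Each diagonal meets each coalition in exactly one point. The mean size of the coalitions of $i$ is therefore

$$\bar N_i=\text{const}+(q^{d-1}h/d)\,\sigma_i+O(1),\qquad q^{d-1}h/d\ge M^{0.65}.\tag{6}$$

**Regular configurations.** Let $\mathcal A$ contain two kinds of sets:

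- every union of coalitions from one partition;
- every *bin* $\{i:\sigma_i=\sigma,\ \lfloor e_i\rfloor=z\}$ that arises from some vector of coalition counts.

Write $k(A)$ for the number of cooperators in $A$. Let $G$ be the set of configurations with $x\in I$ and

$$\big|k(A)-x|A|\big|\le L\sqrt{m|A|}\qquad\text{for all }A\in\mathcal A.\tag{7}$$

**Lemma 1.** *For each $k$, at most a fraction $e^{-mL^2}$ of the configurations with $k$ cooperators violate (7). Uniformly on $G$:*

*(a) every coalition and every stratum has cooperator share $x+o(1)$;*

*(b) $e_i-e_j\ge M^{0.6}$ whenever $\sigma_i>\sigma_j$;*

*(c) there are $\gtrsim M^2V$ pairs $i\sim j$ with $s_i=1$, $s_j=0$ and $|e_i-e_j|\le1$.*

**Splitting a comparison.** Suppose that $i$ cooperates and $j$ defects in configuration $s$, and let $s'$ exchange their strategies. Define $\phi$ and $\psi$ by

$$\tau(\pi_i(s)-\pi_j(s))=\phi+\psi,\qquad\tau(\pi_j(s')-\pi_i(s'))=\phi-\psi.$$

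Then $|\psi|\le\frac12-\eta$. With $\Delta=e_i(s)-e_j(s)$,

$$2\phi=\tau(\Delta-c)-\tau(\Delta-c-2\delta),\qquad 2\delta=e_i(s)-e_i(s')+e_j(s')-e_j(s)-2c.$$

Since $\delta$ is bounded,

$$|\phi|\lesssim\chi_{ij},\qquad\text{where }\chi_{ij}=e^{-\beta|e_i-e_j|}.\tag{8}$$

If $s\in G$ and $i,j$ share no coalition, Lemma 1(a) gives

$$\delta=b'(x)-c+o(1).\tag{9}$$

The sign of $\phi$ is that of $\delta$, so $\phi$ carries the informed gain.

**Reference measure.** For $0<k<M$, give a configuration the weight $\nu(s)=\binom{M-2}{k-1}^{-1}$. Inner products and norms refer to $\nu$. The configurations with $k$ cooperators have total weight

$$\nu_k=\frac{M(M-1)}{k(M-k)}\ge1,$$

and $\nu_k\lesssim1$ for $k/M\in I$.

Write $s+j$ for the configuration in which $j$ turns cooperator, and $s-i$ for the one in which $i$ turns defector. Since $\nu(s)k=\nu(s+j)(M-k-1)$, the measure $\nu$ is reversible for neutral imitation ($\tau=0$) away from consensus.

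Let $\sum^*$ denote $M^{-1}\sum_s\nu(s)\sum_{i:s_i=1}\sum_{j:s_j=0}$. For a function $g$ supported in $G$, abbreviate $g(s),g(s'),g(s+j),g(s-i)$ to $g,g',g_+,g_-$. The Dirichlet form of neutral imitation is

$$\mathcal E(g)=\tfrac14{\sum}^*\big[(g_+-g)^2+(g_--g)^2\big]=\tfrac12\sum_s\nu(s)\,x\sum_{j:s_j=0}(g(s+j)-g(s))^2.$$

The involution $(s,i,j)\mapsto(s',j,i)$ preserves $\sum^*$, $g_\pm$ and $\phi$. It exchanges $g$ with $g'$ and reverses $\psi$. Averaging over it gives

$$\mathcal E(g)=\tfrac18{\sum}^*\big[(g_+-g_-)^2+(g-g')^2+(g_++g_--g-g')^2\big].\tag{10}$$

Let $\mathcal E_j$ be the part of $\mathcal E$ due to strategy changes by members of $j$'s coalitions. Then $\sum_j\mathcal E_j\le2dN\mathcal E$.

**Lemma 2.** *Let $r\in\{1,2\}$. Suppose that each of $j_1,\dots,j_r$ belongs to a coalition containing none of the other members in the list $i,j_1,\dots,j_r$. For $g$ supported in $G$,*

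$$\Big\langle g^2,\prod_{a=1}^r\chi_{ij_a}\Big\rangle\lesssim L\Big(\frac d{\sqrt N}\Big)^r\Big(\|g\|^2+\sum_{a=1}^r\mathcal E_{j_a}(g)\Big).$$

**Lemma 3.** *There is a positive $\kappa=O(qL^{-7})$ such that $\langle g,\mathcal Lg\rangle\le-\eta\mathcal E(g)+\kappa\|g\|^2$ for all $g$ supported in $G$.*

Let $\zeta$ be the first time that the process is outside $G$, and put $f_t(s)=\mathbb P(s(t)=s,\ t<\zeta)/\nu(s)$.

**Lemma 4.** *We have $\mathbb P(\zeta\le t_*,\ x(\zeta)\in I)\to0$ and $\int_0^{t_*}\mathcal E(\sqrt{f_t})\,dt\lesssim qL^{-7}t_*$.*

The four lemmas are proved in the Supplementary Material.

**Removing comparisons between strata.** By Lemma 1(b), on $G$ a member who observes someone in a higher stratum imitates with probability $1-\eta$. For someone in a lower stratum the probability is $\eta$. Both statements hold up to $O(e^{-\beta M^{0.6}})$.

Form the stochastic matrix $P$ of Section 6.1 with strata in place of portfolios and with these constant probabilities. Its stationary vector $w=\lim aP^n$ satisfies (2). Put

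$$z_i=w_{\sigma_i}/a_{\sigma_i}\in[\eta,1/\eta],\qquad Y=\frac1M\sum_iz_is_i.$$

Then $Y$ is a weighted average of the cooperator shares of the strata. Hence $Y=x+o(1)$ on $G$ and one step away from $G$. By stationarity, comparisons between strata cancel in $\mathcal LY$, up to the exponentially small error.

Let $U\in C^2(\mathbb R)$. Assume that $U'$ has compact support in $(0,1)$, and that $b'\ne c$ and $U'\cdot(b'-c)\ge0$ on this support. With $g=\sqrt{f_t}$, and with $\sum^*_\sim$ restricted to pairs $i\sim j$, Taylor's formula gives

$$\langle f_t,\mathcal LU(Y)\rangle=\frac2M{\sum}^*_\sim z_iU'(Y)\,g^2(\phi+\psi)+O(1/M).\tag{11}$$

Below, $\mathcal E$ stands for $\mathcal E(g)$, and we use $\|g\|\le1$.

**The $\psi$ term.** Exchanges within a stratum preserve $Y$. By the involution and Cauchy–Schwarz, the absolute value of this term is

$$\lesssim\frac1M\Big({\sum}^*_\sim(g-g')^2\Big)^{1/2}\Big({\sum}^*_\sim(g+g')^2\Big)^{1/2}.$$

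Each member has at most $2M/K$ partners in her stratum. The second sum is therefore $\lesssim M/K$, and the first is at most $4\sum^*_\sim(g_+-g)^2\lesssim\mathcal E/K$. The term is thus

$$O\big(\sqrt{\mathcal E}/(K\sqrt M)\big)=O\big(VL\sqrt{d\mathcal E/q}\big).$$

**The $\phi$ term.** For pairs sharing no coalition, (9) gives $U'(Y)\phi\ge0$. It also gives $U'(Y)\phi\gtrsim|U'(Y)|$ when $|\Delta|\le1$. For the other pairs we use (8) and $\mathbf 1\{|\Delta|\le1\}\le e^\beta\chi_{ij}$. By Lemma 1(c), this term is at least

$$\theta V\langle f_t,|U'(Y)|\rangle-O\Big(M^{-2}\sum_{i,j:\,S_i\cap S_j\ne\emptyset}\langle g^2,\chi_{ij}\rangle\Big).$$

Pairs with equal portfolios contribute $O(q^{-d})$ to the error. Each $j$ shares a coalition with at most $2dN$ members. By Lemma 2 with $r=1$, the remaining pairs therefore contribute

$$O\Big(\frac{d^2L}{q\sqrt N}\,(1+d\mathcal E/q)\Big).$$

By (5), the total error is $O(VL^{-2}(1+d\mathcal E/q))$.

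**Conclusion.** By Lemma 4, the average of $d\mathcal E/q$ over $[0,t_*]$ is $O(L^{-6})$. Integrate (11), using Jensen's inequality, $Vt_*=L$ and $t_*\le\sqrt M$. Dynkin's formula gives

$$\mathbb EU(Y_{t_*\wedge\zeta})-\mathbb EU(Y_0)\ \ge\ \theta V\,\mathbb E\int_0^{t_*\wedge\zeta}|U'(Y_t)|\,dt-O(1/L).\tag{12}$$

We have $Y_0\to x_0$ in probability. By Lemma 4, outside an event of vanishing probability, an exit from $G$ by time $t_*$ is an exit from $I$.

For (a), suppose that $b'>c$ on $I$. Taking $U'=1$ near $I$ gives $\mathbb E(t_*\wedge\zeta)\lesssim t_*/L$, so $\mathbb P(\zeta>t_*)\to0$. Next take $U$ rising from $0$ to $1$ inside $(x_-,x_0)$. Then (12) gives $\mathbb EU(Y_{t_*\wedge\zeta})\to1$, which excludes exit at $x_-$. The case $b'<c$ is symmetric.

For (b), a function rising inside $(x_-,\min\{x_0,x_1\})$ excludes exit at $x_-$ in the same way. A function falling inside $(\max\{x_0,x_2\},x_+)$ excludes exit at $x_+$. Finally, take $U'=1$ near $[x_-,x_1]$ and $U'=-1$ near $[x_2,x_+]$. By (12), the expected time spent outside $[x_1,x_2]$ before $t_*\wedge\zeta$ is $O(t_*/L)$. ∎

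## Supplementary Material

**Proof of Lemma 1.** We have $|\mathcal A|\le d2^q+M(M+1)^m\le e^{3mL}$. By Hoeffding's inequality for sampling without replacement [13], each set violates (7) in at most a fraction $2e^{-2mL^2}$ of the configurations with given $k$. A union bound proves the first claim.

Part (a) follows from (5) and (7). Since $b$ is Lipschitz,

$$|e_i-b(x)\bar N_i|\lesssim\frac1d\sum_{\gamma\in S_i}|k_\gamma-xN_\gamma|.\tag{S1}$$

By (7), this is $O(L\sqrt{dM})$. As $b$ is bounded below on $I$ by a positive constant, (6) gives (b).

For (c), fix a partition. Apply (7) to the union of its coalitions with $k_\gamma>xN_\gamma$, and to the union of the others. This gives $\sum_\gamma|k_\gamma-xN_\gamma|\le2L\sqrt{mM}$ within the partition. The population average of (S1) is therefore $O(L\sqrt{mM}/q)=O(L\sqrt{dN})$.

By Markov's inequality and (6), half of the population lies in $O(KL\sqrt{dN})=O(1/V)$ bins. Hence at least $M/4$ members lie in bins $A$ with $|A|\gtrsim MV$. By (5), $MV/(mL^2)\to\infty$. So (7) gives $k(A)(|A|-k(A))\gtrsim|A|^2\gtrsim|A|MV$ for each such bin. Summing over these bins proves (c). ∎

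**Proof of Lemma 2.** Let $\gamma_a$ be the coalition of $j_a$ given by the hypothesis. Let $A_a$ consist of those members of $\gamma_a$ who belong to no other coalition of $i,j_1,\dots,j_r$. These sets are disjoint, and $|A_a|=(1-O(d/q))N_{\gamma_a}$.

Fix all strategies outside $\bigcup_aA_a$. It suffices to prove the bound with every sum restricted accordingly, and then to add the results. Now $e_i$ is constant, and $e_{j_a}$ depends only on $n_a=k(A_a)$.

For $n=(n_1,\dots,n_r)$, let $W(n)$ be the total $\nu$-weight of the configurations with these counts. Let $\Gamma(n)$ be the root mean square of $g$ over them. Thus $\sum_nW(n)\Gamma(n)^2=\|g\|^2$.

Suppose that $\Gamma(n^*)\ne0$, and let $x^*\in I$ be the corresponding population share. By Lemma 1(a), $n_a^*/|A_a|=x^*+o(1)$. Put $R=\lfloor\sqrt N\rfloor$. Let $\Lambda$ be the lattice box of side $R$ with corner $n^*$ that extends towards $x^*|A_a|$ in each coordinate (upwards in case of equality).

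Raising $n_a$ by one multiplies $W$ by

$$\frac{|A_a|-n_a}{n_a+1}\cdot\frac k{M-1-k}.$$

In $\Lambda$ we have $k=Mx^*+O(R)$. Moreover, $n_a\le x^*|A_a|+R$ if the box extends upwards in coordinate $a$, and $n_a\ge x^*|A_a|-R$ otherwise. Each step away from $n^*$ thus multiplies $W$ by at least $1-O(R/N)$. There are at most $2R$ steps, so $W\gtrsim W(n^*)$ throughout $\Lambda$.

Consider an edge of $\Lambda$ from $n$ to $\tilde n$ that raises $n_a$. Take a uniform configuration $s$ with counts $n$, and a uniform defector $l\in A_a$. Then $s+l$ is uniform among configurations with counts $\tilde n$. The triangle inequality in $L^2$ gives

$$(\Gamma(\tilde n)-\Gamma(n))^2\le\mathbb E\,(g(s+l)-g(s))^2.$$

There are $\gtrsim N$ choices of $l$, so

$$\sum_{\text{edges of }\Lambda}W(n)(\Gamma(\tilde n)-\Gamma(n))^2\lesssim\frac1N\sum_a\mathcal E_{j_a}(g).$$

The squared difference of a function between two vertices of a graph is at most their effective resistance times the sum of its squared differences along edges. In $\Lambda$, that resistance is at most $R$ for $r=1$ and $O(\log R)$ for $r=2$ [16]. Comparing $n^*$ with each point of $\Lambda$ and averaging gives

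$$\Gamma(n^*)^2\lesssim R^{-r}\sum_{n\in\Lambda}\Gamma(n)^2+LR^{2-r}\sum_{\text{edges of }\Lambda}(\Gamma(\tilde n)-\Gamma(n))^2.$$

Consequently,

$$W(n^*)\Gamma(n^*)^2\lesssim LN^{-r/2}\Big(\|g\|^2+\sum_a\mathcal E_{j_a}(g)\Big).$$

Finally, $b'$ is bounded below by a positive constant near $I$. Over the range of counts where $\Gamma$ can be nonzero, each unit increase of $n_a$ therefore raises $e_{j_a}$ by $\gtrsim1/d$. The sum of $\prod_a\chi_{ij_a}$ over these counts is thus $O(d^r)$. Multiplying the last two bounds proves the lemma. ∎

**Proof of Lemma 3.** By reversibility of the neutral part,

$$\langle g,\mathcal Lg\rangle=-\mathcal E(g)+{\sum}^*(\phi+\psi)\,g\,(g_+-g_-).$$

The involution, the bound $|\psi|\le\frac12-\eta$ and (10) give

$${\sum}^*\psi g(g_+-g_-)=\tfrac12{\sum}^*\psi(g-g')(g_+-g_-)\le(1-2\eta)\mathcal E(g).$$

In the $\phi$ term, write $g_+-g_-=(g_+-g)+(g-g_-)$. In each piece, sum first over the member whose strategy is not being changed. By (8) and Cauchy–Schwarz, the term is $O(\sqrt{\mathcal E(g)J})$, where

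$$J=M^{-2}\sum_{i,j,j'}\langle g^2,\chi_{ij}\chi_{ij'}\rangle.$$

By Lemma 1(b), triples not contained in one stratum contribute at most $M^{-1}\|g\|^2$. We claim that the others contribute

$$O\Big(\frac M{K^2}\cdot\frac{Ld^2}N\Big(\|g\|^2+\frac dq\mathcal E(g)\Big)\Big).\tag{S2}$$

Up to exchanging $j$ and $j'$, there are three cases.

*Case 1: $S_j\not\subset S_i\cup S_{j'}$ and $S_{j'}\not\subset S_i\cup S_j$.* Lemma 2 applies with $r=2$. Each member occurs in $O(M^2/K^2)$ triples. Together with $\sum_j\mathcal E_j\le2dN\mathcal E$, this gives (S2).

*Case 2: $S_j\subset S_i\cup S_{j'}$ and $S_{j'}\ne S_i$.* Given $i$ and $j'$, the number of choices of $j$ is at most $2^{d+1}M/q^d\le M/(K\sqrt N)$, by (5). Bound $\chi_{ij}$ by $1$, and apply Lemma 2 with $r=1$ to $\chi_{ij'}$. Each $j'$ has $O(M/K)$ partners $i$, which again gives (S2).

*Case 3: $S_j\subset S_i\cup S_{j'}$ and $S_{j'}=S_i$.* All three portfolios coincide. The contribution is at most $4Mq^{-2d}\|g\|^2\le M\|g\|^2/(K^2N)$.

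Since $K\ge L^5$ and $d\le L$, it follows that $J\lesssim qL^{-7}\|g\|^2+L^{-6}\mathcal E(g)$. For large $M$, the $\phi$ term is therefore at most $\eta\mathcal E(g)+O(qL^{-7})\|g\|^2$. Adding the terms proves the lemma. ∎

**Proof of Lemma 4.** The initial law is exchangeable and $\nu_k\ge1$. Hence $f_0\le1$ and $\|f_0\|^2\le1$. By Lemma 1, $\mathbb P(\zeta=0)\to0$.

*Regularity persists.* Let $\mathbb E_k$ be the uniform average over configurations with $k$ cooperators. The logarithmic Sobolev inequality of Lee and Yau [17] states that, for $0<k<M$ and with an absolute constant,

$$\mathbb E_k\Big[g^2\log\frac{g^2}{\mathbb E_kg^2}\Big]\lesssim\frac1M\log\frac{M^2}{k(M-k)}\ \mathbb E_k\sum_{i:s_i=1}\ \sum_{j:s_j=0}(g-g')^2.$$

The logarithmic factor on the right is bounded for $k/M\in I$.

Apply this to $g=f_t$, and put $\alpha_k=\nu_k\mathbb E_kf_t^2$. By Jensen's inequality, $\nu_k$ times the left side is at least

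$$\alpha_k\log\frac{\mathbb E_kf_t^2}{(\mathbb E_kf_t)^2}\ge\alpha_k\log\alpha_k,$$

where the last step uses $\nu_k\mathbb E_kf_t\le1\le\nu_k$.

Let $\Phi=\|f_t\|^2=\sum_k\alpha_k$. Summing over $k$, and using (10) and convexity, gives $\mathcal E(f_t)\ge\theta\Phi\log(\Phi/M)$. By Lemma 3,

$$\frac{d\Phi}{dt}=2\langle f_t,\mathcal Lf_t\rangle\le-2\eta\theta\,\Phi\log(\Phi/M)+2\kappa\Phi.$$

Thus $\Phi\le Me^{O(\kappa)}\le Me^{O(m)}$ at all times.

Let $\partial$ be the set of configurations in $G$ adjacent to one that has $x\in I$ and violates (7). Adjacent configurations have comparable weights, so Lemma 1 gives $\nu(\partial)\lesssim M^2e^{-mL^2}$. The total jump rate is at most $M$. By Cauchy–Schwarz,

$$\mathbb P(0<\zeta\le t_*,\ x(\zeta)\in I)\le t_*M\sup_t\|f_t\|\,\nu(\partial)^{1/2}\to0.$$

*Entropy production.* The function $f_t$ is positive on $G$. Put $H(t)=\sum_{s\in G}\nu f_t\log f_t$. Then

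$$H'(t)=\big\langle f_t,\mathcal L\big[(1+\log f_t)\mathbf 1_G\big]\big\rangle.$$

For a transition within $G$, from a state where $f_t$ equals $f$ to one where it equals $\tilde f$, use

$$f\log(\tilde f/f)\le2\sqrt f\,\big(\sqrt{\tilde f}-\sqrt f\big).$$

For a transition out of $G$, the inequality $-f\log f\le3Lf+M^{-3}$ gives

$$-f(1+\log f)\le-2f+(1+3L)f+M^{-3}.$$

The term $-2f$ is exactly the contribution of that transition to $2\langle\sqrt{f_t},\mathcal L\sqrt{f_t}\rangle$. The other two terms integrate to $O(L)$, because the total probability of exit is at most $1$, $\nu(G)\lesssim M$, and $t_*\le M$. By Lemma 3,

$$H(t_*)-H(0)\le-2\eta\int_0^{t_*}\mathcal E(\sqrt{f_t})\,dt+2\kappa t_*+O(L).$$

Finally, $H(0)\le0$ and $H(t_*)\ge-3L-M^{-3}\nu(G)$. The integral is therefore $O(\kappa t_*+L)=O(qL^{-7}t_*)$. ∎
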